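# Invertibility and asymptotic privacy of spectral anonymization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral anonymization (SA) protects a table of $n$ records and $p$ variables by perturbing its principal component scores. Its asymptotic utility is known, but its privacy has been assessed only empirically. We show that SA can be undone. For generic data recorded to a fixed number of decimals and $p\ge3$, every row released by the permutation-based $\mathcal P$-SA contains $p$ complete original records. Lattice reduction extracts them in polynomial time from sufficiently many digits of the release alone, and it also inverts the sign-change variant $\mathcal J$-SA. We then determine how many digits $\mathcal P$-SA can safely publish. If continuous data are recorded with mesh $h$, where $nh^p\to0$, and released with mesh $\eta$, an all-or-nothing transition occurs at $\eta=hn^{-1+1/p}$. Below it almost all records can be reconstructed exactly, and above it almost none. Finally, $1/n$ is the exact order of the mesh at which $\mathcal P$-SA becomes safe against membership inference for all populations with bounded first moments. Rounding the release to a mesh between $1/n$ and $1/\sqrt n$ therefore repairs the method at no cost in asymptotic utility.

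## 1 Introduction

Many methods of statistical disclosure control are judged safe because their output rows do not resemble the input rows. This criterion ignores an intruder who combines the output rows, or inspects their last digits. To trust such a method one needs a bound that holds against every attack, and to reject it one needs an attack that provably works.

We supply both for the spectral anonymization (SA) of Lasko and Vinterbo [10]. Let $X\in\mathbb R^{n\times p}$ have rows $x_1,\dots,x_n$, called *records*, with mean $\bar x$ and covariance matrix $S$ (with divisor $n$). Let $V=(v_1\mid\dots\mid v_p)$ be an orthonormal eigenbasis of $S$, chosen as a function of $S$, and put $\Pi_k=v_kv_k'$. SA multiplies the $k$th column of principal component scores by a random matrix $T_k$ and releases
$$
Y=\sum_{k=1}^pT_k(X-1_n\bar x')\Pi_k+1_n\bar x' .
$$
The $T_k$ are independent and uniformly distributed. In the terminology of Perkonoja and Virta [15], they are permutation matrices in $\mathcal P$-SA (the original method), sign-change matrices in $\mathcal J$-SA, and orthogonal matrices in $\mathcal O$-SA. The rows released by $\mathcal P$-SA are thus
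$$
y_i=\sum_{k=1}^p\Pi_k\,x_{\pi_k(i)}, \tag{1}
$$
where $\pi_1,\dots,\pi_p$ are independent uniform permutations. Neither they nor $V$ are published.

Perkonoja and Virta derived the limiting distributions of the released mean and covariance matrix. They examined privacy by simulating distance-based record linkage. With $p=6$ they saw no exact matches for $\mathcal P$-SA, which they recommend when $\mathcal O$-SA is too costly. To our knowledge, neither a privacy guarantee nor a reconstruction attack has been proved for SA.

Our first main contribution is an exact inversion of $\mathcal P$-SA and $\mathcal J$-SA. Recorded data lie on a grid, whereas the eigenvectors of their covariance matrix are typically irrational. A single score $v_k'x_j$ then determines the whole record $x_j$. We show that $V$ and all records can be computed from the release in polynomial time, without any known record or distributional information.

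Our second main contribution is the precision threshold for reconstruction. Roughly, $\mathcal P$-SA discloses almost the entire table once the release carries $(1-1/p)\log_{10}n$ more decimals than the data. With fewer decimals it discloses a vanishing fraction of the records.

Our third main contribution is a repair. Suitably rounded $\mathcal P$-SA gives every membership attack a vanishing advantage and retains the limiting distributions of [15]. The amount of rounding that we require is of optimal order. We also show that $\mathcal O$-SA needs no rounding on grid-valued data.

Several ingredients come from earlier work. Lattice reduction [11] is a classical tool for finding integer relations and algebraic numbers from their digits [6, 9]. It has been applied to hidden subset sums [13, 14] and to regression with shuffled responses [7]. Mironov [12] showed that low-order digits can defeat a privacy mechanism. Rotation masking has been attacked using known records [5], and membership inference has been studied for released principal components [18]. If $V$ were known, reassembling the scores would be a broken sample problem [1, 8]. The order of our reconstruction threshold agrees with that for planted matchings in hypergraphs with independent noise edges [17]. Here, however, the hyperedges are dependent and are defined by an unknown basis that is itself a function of the data. Our impossibility proofs build on the description-length argument of [2].

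Section 2 treats exact inversion, and Section 3 treats reconstruction and protection at limited precision. Section 4 discusses the consequences and limitations. All proofs are in Appendix A.

## 2 Exact inversion

After a change of units, data recorded to a fixed number of decimals are integers. In this section $X\in\mathbb Z^{n\times p}$ has entries bounded by $K$ in absolute value, and $p\ge3$ need not be fixed. Some arithmetic condition is unavoidable, since for $V=I_p$ the method merely shuffles the columns of $X$.

**Assumption 1.** The characteristic polynomial of $S$ is irreducible over $\mathbb Q$, and no eigenvalue of $S$ lies in the field generated by another one.

Put $s=n\bar x\in\mathbb Z^p$. For both methods we can write $ny_i=\sum_k\Pi_kw_{ik}$ with integer vectors
$$
w_{ik}=nx_{\pi_k(i)}\quad(\mathcal P\text{-SA}),\qquad w_{ik}=s+(T_k)_{ii}(nx_i-s)\quad(\mathcal J\text{-SA}).
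$$
For $m\le n$, let $W$ be the $m\times p^2$ matrix with rows $(w_{i1}',\dots,w_{ip}')$, $i=1,\dots,m$.

**Theorem 1.** *There are a polynomial $g$ and a deterministic algorithm with the following property. Suppose that Assumption 1 holds and that $W$ has rank $p^2$, and put $b=m+\lceil\log_2(nK)\rceil$. Given $n$, $m$, $K$ and the entries of $Y$ to within $2^{-g(b)}$, the algorithm computes all vectors $w_{ik}$, up to a relabelling of $k$, in time $n\,g(b)$. In particular, it recovers*

*(a) $X$ up to the order of its rows, from $\mathcal P$-SA;*

*(b) $X$ itself, from $\mathcal J$-SA, provided that $2\bar x\notin\mathbb Z^p$.*

The algorithm obtains the projectors $\Pi_k$ from the first $m$ released rows. It then decodes every row separately. For $\mathcal P$-SA, one released row gives all $p$ records $x_{\pi_1(i)},\dots,x_{\pi_p(i)}$ in full. Theorem 1 involves no probability, and the next result shows that its hypotheses are typical.

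**Proposition 1.** *Fix $p\ge3$. Let the records be i.i.d. from a distribution on $\mathbb Z^p$ with finite mean, whose support is not contained in the zero set of a nonzero polynomial of degree at most two. If $m=m_n\to\infty$, then all hypotheses of Theorem 1, with $K=n$, hold with probability tending to one.*

With $m=\lceil\log n\rceil$, polylogarithmically many digits and nearly linear time thus suffice. The proposition covers rounded normal data and the Poisson data simulated in [15] with $p=3$ and $p=6$. The absence of exact matches is therefore no evidence that a release is safe.

## 3 Asymptotic privacy

We next ask how many digits an intruder really needs. Throughout this section $p\ge2$ is fixed, $n\to\infty$, and $\eta=\eta_n\le1$ is the precision of the release.

### 3.1 Reconstruction

We consider continuous variables recorded with mesh $h=h_n$. The mesh is fine enough that a typical record is unique in the table.

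**Assumption 2.** The record $x_i$ is the point of $h\mathbb Z^p$ nearest to $\xi_i$. The $\xi_i$ are i.i.d. with a bounded density, finite fourth moments, mean $\mu$, and a covariance matrix $\Sigma=V_0\Lambda V_0'$ with distinct eigenvalues. Moreover, $nh^p\to0$, $\log(1/h)=O(\log n)$, and one of the following holds:

(i) the distribution of $\xi_i$ is fixed and $\sqrt n\,h\log n\to0$;

(ii) $\mu$ and $\Lambda$ are fixed, $V_0$ is drawn from the Haar distribution, and given $V_0$ the $\xi_i$ are i.i.d. normal.

Case (i) allows any eigenbasis when the grid is fine. Case (ii) allows the whole range $nh^p\to0$ when the eigenbasis is typical.

**Theorem 2.** *Let Assumption 2 hold, let $Y$ be produced by $\mathcal P$-SA, and put $\eta^*=h\,n^{-1+1/p}$.*

*(a) Suppose that $\eta/\eta^*\to0$. For every $\alpha>0$ there is an algorithm, running in time polynomial in $n$, that takes any matrix $\tilde Y$ entrywise within $\eta$ of $Y$ and returns at most $n$ points. For all large $n$, with probability at least $1-\alpha$, these points include at least $(1-\alpha)n$ of the records.*

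*(b) Suppose that $\eta/\eta^*\to\infty$ and that $Y$ is rounded to a grid of mesh $\eta$. Then any list of $O(n)$ points computed from the release, by any method, includes only $o_P(n)$ of the records.*

For $n=10^4$ and $p=6$ we have $n^{-1+1/p}\approx5\cdot10^{-4}$. Ignoring constants, the transition then occurs at three or four additional decimals, far fewer than statistical software normally writes to a file.

The threshold has a simple interpretation. There are $n^p$ ways to choose one released score from each component. A wrong choice lands within $\eta$ of the grid with a chance of about $(\eta/h)^p$, and the $n$ right choices dominate when $n^p(\eta/h)^p\ll n$. The proof must also exclude false bases and show that $V$ is not too well aligned with the grid.

The algorithm uses two constants $\rho$ and $\Gamma$, which depend on $\alpha$ and the population. It first replaces $\eta$ by $\max(\eta,h/n)$, which preserves $\eta/\eta^*\to0$. Let $\mathcal N$ be a set of polynomially many orthogonal matrices that approximates every orthogonal matrix to within $\eta/(2\rho)$ in operator norm. Call $O=(o_1\mid\dots\mid o_p)\in\mathcal N$ *regular* if, for every nonempty $J\subset\{1,\dots,p\}$,
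$$
\#\{w\in h\mathbb Z^p:\ |w|\le2\rho,\ |o_l'w|\le\eta\text{ for all }l\in J\}\le\Gamma\,(1+\eta^{|J|}/h^p). \tag{2}
$$
A *hit* for $O$ is a tuple $(i_1,\dots,i_p)$ of distinct row indices, together with a point $z\in h\mathbb Z^p$, such that
$$
|z|\le\rho\quad\text{and}\quad|o_l'(\tilde y_{i_l}-z)|\le2p\eta\ \text{ for all }l .
$$
Two hits are *disjoint* if their tuples differ in every position. For each regular $O$, the algorithm greedily selects a maximal family $\mathcal F(O)$ of disjoint hits. It returns the points $z$ of a largest family.

### 3.2 Protection

Preventing exact reconstruction is a weak goal, so we now consider membership inference. Let the records be i.i.d. from an arbitrary distribution $F_n$ on $\mathbb R^p$. An *attack* is a rule that maps the release to a Borel set $A\subset\mathbb R^p$ of suspected members. It may be randomized, may depend on $F_n$, and may use unlimited computation. Its true and false positive rates are
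$$
\mathrm{TPR}=\frac1n\#\{i:x_i\in A\},\qquad\mathrm{FPR}=F_n(A).
$$

**Theorem 3.** *Assume that $\sup_n\mathrm E|x_1|<\infty$. In (a) and (b), let the rows produced by $\mathcal P$-SA be rounded to the grid $\zeta+\eta\mathbb Z^p$, where $\log(1/\eta)=o(n)$.*

*(a) For any $\zeta$, every attack with $\mathrm{FPR}\le q_n$, where $q_n=o(\min\{1,n\eta\}^p)$, has $\mathrm{TPR}\to_P0$.*

*(b) If $n\eta\to\infty$ and the public shift $\zeta$ is drawn independently and uniformly from $[0,\eta)^p$, then every attack has $\mathrm{TPR}-\mathrm{FPR}\to_P0$.*

*(c) If $F_n$ is supported on $h\mathbb Z^p$, where $h\le 1$ and $\log(1/h)=o(n)$, then every attack on the unrounded output of $\mathcal O$-SA has $\mathrm{TPR}-\mathrm{FPR}\to_P0$.*

Part (b) says that a member of the table is asymptotically indistinguishable from a fresh draw from the population. Part (c) gives theoretical support to the preference for $\mathcal O$-SA expressed in [15]. Theorems 2 and 3 together locate the boundary of safety for $\mathcal P$-SA.

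**Corollary 1.** *Let $\mathcal P$-SA be followed by rounding to a randomly shifted grid of mesh $\eta$.*

*(a) If $n\eta\to\infty$, then $\mathrm{TPR}-\mathrm{FPR}\to_P0$ for every attack and every sequence of populations with bounded first moments.*

*(b) If $n\eta\to0$, then for every $\alpha>0$ there are rounded normal populations with bounded moments, and a polynomial-time attack, such that $\mathrm{FPR}\to0$ and $\mathrm P(\mathrm{TPR}\ge1-\alpha)\ge1-\alpha$ for all large $n$.*

*(c) If $\sqrt n\,\eta\to0$ and the first moments are bounded, rounding changes the released mean and covariance matrix by $o_P(n^{-1/2})$.*

A mesh such as $\eta=n^{-3/4}$ satisfies both (a) and (c). It protects against membership inference and leaves the limiting distributions in Theorems 1 and 2 of [15] unchanged.

## 4 Conclusion

The privacy of $\mathcal P$-SA is governed by a parameter that its definition does not mention: the number of published digits. With enough digits, the release is an efficiently decodable copy of the data. With a mesh between $1/n$ and $1/\sqrt n$, it is asymptotically safe and as useful as before. We therefore advise against publishing unrounded $\mathcal P$-SA or $\mathcal J$-SA output.

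The results have limits. The polynomial in Theorem 1 is not optimized, and we do not claim that double precision suffices for that algorithm. The algorithm of Theorem 2 works at the optimal precision, but the exponent of its running time grows with $p$. We have not implemented either attack. Theorem 3 concerns a typical individual in an i.i.d. sample. It is not differential privacy, and it allows a vanishing fraction of records, such as outliers, to be exposed. It remains open whether the threshold of Theorem 2 can be reached in time polynomial in both $n$ and $p$.

## A Proofs of technical results

Auxiliary symbols are local to each subsection. The letters $c$ and $C$ denote positive constants that do not depend on $n$. We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm of a vector or of the entries of a matrix.

### A.1 Exact inversion

The following lemma is a standard use of lattice reduction, cf. [6, 9].

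**Lemma 1.** *Let $\Phi$ be a real $N'\times N$ matrix with $\|\Phi\|\le H$, and let $H,T\ge1$. Suppose that $|\Phi r|\ge(H|r|)^{-d}$ for every $r\in\mathbb Z^N$ with $\Phi r\ne0$. Given $\Phi$ to a number of bits polynomial in $N,N',d,\log H$ and $\log T$, one can compute in polynomial time at most $N$ integer vectors in $\ker\Phi$, of norm at most $T'=2^N(1+NN')T$, whose span contains every integer vector in $\ker\Phi$ of norm at most $T$.*

*Proof.* Choose an integer $M>(1+NN')T'(HT')^d$ and an integer matrix $\tilde\Phi$ entrywise within $1$ of $M\Phi$. Apply the algorithm of [11] to the lattice $\{(r,\tilde\Phi r):r\in\mathbb Z^N\}$. In polynomial time it gives a basis with $|b_i|\le2^{(j-1)/2}|b_j^*|$ for $i\le j$, where the $b_j^*$ are the Gram–Schmidt vectors. Return the $r$-parts of those $b_i$ that have norm at most $T'$.

These satisfy $|r|\le T'$ and $M|\Phi r|\le(1+NN')T'$, which forces $\Phi r=0$. Conversely, a kernel vector of norm at most $T$ gives a lattice vector of norm at most $(1+NN')T$. If $b_j$ is the last basis vector in its expansion, this norm is at least $|b_j^*|$. Hence $b_1,\dots,b_j$ are all returned. $\square$

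*Proof of Theorem 1.* Call a quantity *moderate* if its norm is at most $2^{g_0(b)}$ for a universal polynomial $g_0$. We write $H$ for a moderate bound and note that $p^2\le m\le b$. We use Liouville's inequality: a nonzero algebraic integer of degree at most $d$, whose conjugates are bounded by $H\ge1$, has absolute value at least $H^{-d}$. This holds because the product of its conjugates is a nonzero integer.

Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of the integer matrix $G=n^2S$. No nonzero rational vector $z$ is orthogonal to any $v_k$. Otherwise $z,Gz,G^2z,\dots$ would span a proper rational invariant subspace, contrary to irreducibility. Consequently
$$
a_k:=\operatorname{adj}(\lambda_kI_p-G)e_1
$$
is a nonzero multiple of $v_k$. Its entries lie in $\mathbb Z[\lambda_k]$, and its conjugates $a_1,\dots,a_p$ are moderate.

*Step 1: an integer relation problem.* Write $W=(W_1\mid\dots\mid W_p)$ with $m\times p$ blocks. The first $m$ rows of $nY$ form the matrix $Z=\sum_kW_k\Pi_k$, and $Zv_k=W_kv_k$. Thus $Z$ is the product of $W$ and a matrix with orthonormal columns. Since $\Delta:=\det(W'W)\ge1$, the smallest singular value of $Z$ is at least $\|W\|^{-(p^2-1)}$. Therefore the pseudoinverse $Z^+$ and the projector $Q=ZZ^+$ can be computed to any polynomial number of bits from polynomially many bits of $Z$.

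Consider the linear map
$$
\Phi(R)=(I_m-Q)RZ,\qquad R\in\mathbb Z^{m\times m}.
$$
Split the integer matrix $L=\operatorname{adj}(W'W)W'$ into $p\times m$ blocks $L_l$, so that $L_lW_k=\Delta\delta_{lk}I_p$. A vector $y$ lies in the column space of $Z$, which is spanned by the $W_kv_k$, if and only if
$$
(\Delta I_m-WL)y=0\quad\text{and}\quad a_j'L_ly=0\ \text{ for all }j\ne l .
$$
Hence the rows of $\Delta I_m-WL$ and the vectors $L_l'a_j$, $j\ne l$, span the orthogonal complement of that space.

If $\Phi(R)\ne0$, then for one of these vectors $f$ and some $k$,
$$
f'\Phi(R)a_k=f'RW_ka_k\ne0 .
$$
This number is an algebraic integer of degree at most $p^2$, and its conjugates are bounded by $H|R|$. After enlarging $H$, Liouville's inequality gives $|\Phi(R)|\ge(H|R|)^{-p^2}$. So Lemma 1 applies to $\Phi$.

*Step 2: the kernel reveals the basis.* If $\Phi(R)=0$, then $RZ=ZB$ with $B=B(R):=Z^+RZ$. Multiplying by $L_l$ on the left and $v_k$ on the right gives
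$$
L_lRW_kv_k=\Delta\,(v_l'Bv_k)\,v_l. \tag{3}
$$
Suppose that $v_l'Bv_k\ne0$ for some $l\ne k$. Then $L_lRW_ka_k$ is an eigenvector of $G$ for $\lambda_l$ with entries in $\mathbb Q(\lambda_k)$. This implies $\lambda_l\in\mathbb Q(\lambda_k)$, contrary to Assumption 1. Hence
$$
B(R)=\sum_k\beta_k(R)\Pi_k .
$$
By (3), $\Delta\beta_k(R)$ is an eigenvalue of the integer matrix $L_kRW_k$. For moderate $R$, Liouville's inequality shows that each difference $\beta_k(R)-\beta_l(R)$ is either zero or at least $1/H$ in absolute value.

The moderate matrices $W_kL_k$ lie in the kernel, and $B(W_kL_k)=\Delta\Pi_k$. Lemma 1 therefore yields moderate kernel elements $R_1,\dots,R_r$, with $r\le m^2$, such that the span of the $B(R_j)$ contains every $\Pi_k$. For $k\ne l$, the polynomial
$$
t\mapsto\sum_jt^j\{\beta_k(R_j)-\beta_l(R_j)\}
$$
is then nonzero. So for some integer $1\le t\le m^2p^2$, the symmetric matrix $B(\sum_jt^jR_j)$ has eigenvalues separated by at least $1/H$. We find such a $t$ by trial and diagonalize numerically. This gives $\Pi_1,\dots,\Pi_p$, in some order, to any polynomial number of bits.

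*Step 3: decoding the rows.* For each $i$ and $k$, consider the map
$$
(z,t)\mapsto\Pi_k(z-t\,ny_i)=\Pi_k(z-tw_{ik}),\qquad(z,t)\in\mathbb Z^p\times\mathbb Z .
$$
Its value has norm $|a_k'(z-tw_{ik})|/|a_k|$. It vanishes only when $z=tw_{ik}$, and otherwise it obeys the bound in Lemma 1 with $d=p$. The lemma returns a nonzero multiple of $(w_{ik},1)$, and thus $w_{ik}$.

For $\mathcal P$-SA, the vectors $w_{i1}/n$ are the records. For $\mathcal J$-SA, we have $w_{ik}\in\{nx_i,\,2s-nx_i\}$. Since $W_1\ne W_2$, some $i$ has $w_{i1}\ne w_{i2}$, and the average of these two vectors is $s$. If $2\bar x\notin\mathbb Z^p$, exactly one of $w_{i1}$ and $2s-w_{i1}$ is divisible by $n$, and that one is $nx_i$. $\square$

*Proof of Proposition 1.* The finite mean gives $\max_i|x_i|\le n$ with probability tending to one. By the law of large numbers, the first coordinate of $s$ lies within $n/8$ of its mean with probability tending to one. This window contains at most one multiple of $n/2$, and by the Kolmogorov–Rogozin inequality any single value has probability $O(n^{-1/2})$. Hence $\mathrm P(2\bar x\in\mathbb Z^p)\to0$.

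Fix $m_0$. The first $m_0$ rows of $W/n$ converge in distribution to i.i.d. copies of a random vector in $\mathbb R^{p^2}$. For $\mathcal P$-SA this vector consists of $p$ independent records. For $\mathcal J$-SA it is $(\mu+j_k(x_1-\mu))_{k\le p}$, where $\mu=\mathrm Ex_1$ and the $j_k$ are independent signs. In neither case does a nonzero linear form vanish almost surely on it. The limiting matrix therefore has rank $p^2$ with probability tending to one as $m_0\to\infty$. Full rank is an open condition, so the rank hypothesis follows.

For Assumption 1 we reduce modulo primes, as in classical probabilistic Galois theory [4]. Let $\tau(x)\in\mathbb Z^D$ list the monomials of degrees one and two in $x$. By hypothesis, there are support points $z_0,\dots,z_D$ such that the vectors $\tau(z_j)-\tau(z_0)$ have a nonzero determinant $\Delta_0$. Fix $\ell$. For large $n$ there are $\ell$ primes below $(\log n)^2$ that do not divide $2n\Delta_0$. Let $Q$ be their product.

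A nontrivial character of $(\mathbb Z/Q\mathbb Z)^D$ is not constant on the $\tau(z_j)$. Its expectation at $\tau(x_1)$ thus has modulus at most $1-c/Q^2$. It follows that $\sum_i\tau(x_i)$ modulo $Q$ is within $Q^De^{-cn/Q^2}=o(1)$ of uniform in total variation. Since $n$ is invertible modulo $Q$, the reductions of $G=nX'X-ss'$ modulo the $\ell$ primes are asymptotically independent uniform symmetric matrices.

We claim that, for any odd prime $q$, the characteristic polynomial of a uniform symmetric matrix over $\mathbb F_q$ has each of the factorization types $(p)$ and $(1,p-1)$ with probability at least $c_p>0$. Let $f$ be monic and irreducible over $\mathbb F_q$. On the field $\mathbb F_q[t]/(f)$, the discriminant of the form $(x,y)\mapsto\operatorname{Tr}(axy)$ is the norm of $a$ times a nonzero constant. The norm is surjective, so for a suitable $a$ this form has an orthonormal basis. In that basis, multiplication by $t$ is a symmetric matrix with characteristic polynomial $f$. Using block-diagonal matrices, we see that each of the at least $cq^p$ polynomials of either type belongs to a symmetric matrix.

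An orthogonal matrix commuting with such a matrix is a polynomial in it. It is therefore a square root of the identity in a product of at most two fields, which leaves at most four possibilities. The orthogonal group has at least $cq^{p(p-1)/2}$ elements. Conjugation thus produces at least $cq^{p(p+1)/2}$ symmetric matrices of each type, proving the claim.

With probability at least $1-2(1-c_p)^\ell-o(1)$, both types occur among the $\ell$ primes. By Dedekind's theorem, the Galois group then contains a $p$-cycle and a $(p-1)$-cycle, so it is doubly transitive. As $p\ge3$, the stabilizer of one root fixes no other root, which gives Assumption 1. Finally let $\ell\to\infty$. $\square$

### A.2 Reconstruction

Let Assumption 2 hold and put $\varepsilon=\eta/h$. In the setting of Theorem 2(a) we have
$$
\varepsilon\ge1/n,\qquad n^{p-1}\varepsilon^p\to0,\qquad\sqrt n\,\varepsilon\to0,\qquad n\eta\to0. \tag{4}
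$$
The last limit follows from $(n\eta)^p=n^{p-1}\varepsilon^p\cdot nh^p$. In case (ii) we argue conditionally on $V_0$ unless stated otherwise, and all constants are uniform in $V_0$.

We first show that the sample eigenbasis is not too well aligned with the grid.

**Lemma 2.** *Assume (4). For every $\rho>0$ and nonempty $J\subset\{1,\dots,p\}$,*
$$
N_J:=\#\{w\in h\mathbb Z^p:\ |w|\le2\rho,\ |v_l'w|\le2\eta\text{ for all }l\in J\}=O_P(1+\eta^{|J|}/h^p).
$$
*In case (ii) the probability includes the choice of $V_0$.*

*Proof.* If $|J|=p$, only $w=0$ is counted for large $n$. So let $a=|J|\le p-1$, and put $d=p(p+1)/2$ and $D=d+p$.

Let $\Sigma_0=\Sigma$ in case (i) and $\Sigma_0=\Sigma+h^2I_p/12$ in case (ii). Then $\operatorname{Cov}(x_1)=\Sigma_0+O(n^{-1/2})$. In case (i) this holds because rounding changes the covariance by $O(h)$. In case (ii) it is Sheppard's correction, whose error is $O(e^{-c/h^2})$ by Poisson summation. In both cases the eigenvectors of $\Sigma_0$ are the columns $v_{0k}$ of $V_0$. For a large constant $M$, the event
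$$
\Omega=\{|S-\Sigma_0|\le M/\sqrt n,\ |\bar x-\mathrm Ex_1|\le M/\sqrt n\}
$$
has probability arbitrarily close to one.

*Step 1: $S$ is spread out at scale $\delta=h/n$.* We show that every cube $\mathcal Q$ of side $\delta$ in the space of symmetric matrices satisfies
$$
\mathrm P(S\in\mathcal Q,\ \Omega)\le C(\delta\sqrt n)^d. \tag{5}
$$
Let $\tau(x)\in\mathbb R^D$ list the monomials of degrees one and two. Condition $\xi_1$ on a fixed ball about $\mu$ that has positive probability, and let $\varphi$ be the characteristic function of $\tau(\xi_1)$ under this conditioning.

No nontrivial linear combination of the components of $\tau$ is constant, so the partial derivatives of $\tau$ span $\mathbb R^D$. The polynomial map $(z_1,\dots,z_D)\mapsto\sum_j\tau(z_j)$ therefore has full rank somewhere, and hence almost everywhere. A sum of $D$ independent copies of the conditioned $\tau(\xi_1)$ thus has a density. It follows that $|\varphi(t)|<1$ for $t\ne0$ and that $\varphi(t)\to0$ at infinity. The covariance matrix is nonsingular, so
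$$
\{1-|\varphi(t)|^2\}^{1/2}\ge c\min(|t|,1).
$$
In case (ii), changing $V_0$ transforms $\tau(\xi_1)$ by an affine map whose linear part and its inverse are uniformly bounded. So $c$ is uniform in $V_0$.

The left side above is the $L^2$ norm of $\sqrt2\sin(t'\{\tau(\xi_1)-\tau(\xi_2)\}/2)$ under the conditioning. Replacing $\xi_1,\xi_2$ by $x_1,x_2$ changes it by at most $Ch|t|$. Removing the conditioning costs only a constant factor in the lower bound. Hence, for a small constant $c_0$, the characteristic function $\varphi_h$ of $\tau(x_1)$ satisfies
$$
|\varphi_h(t)|\le e^{-c\min(|t|^2,1)}\qquad\text{for }|t|\le c_0/h .
$$
Esseen's inequality ([3]; [16, Lemma 7.17]) bounds the probability that $\sum_i\tau(x_i)$ lies in a given cube of side $O(h)$ by
$$
Ch^D\int_{|t|\le c_0/h}|\varphi_h(t)|^n\,dt\le C(h/\sqrt n)^D+Ce^{-cn}\le C(h/\sqrt n)^D .
$$
On $\Omega$, the sum $s=n\bar x$ lies in one of $C(\sqrt n/h)^p$ cubes of side $h$. Given that cube, $S\in\mathcal Q$ confines $X'X=nS+ss'/n$ to a cube of side $O(h)$. Summing over the cubes gives (5).

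*Step 2: a single grid vector.* Let $0\ne w\in h\mathbb Z^p$ with $|w|\le2\rho$. Put $e=w/|w|$ and $\kappa=2\eta/|w|$. By (4), $c\delta\le\kappa=o(n^{-1/2})$. We show that
$$
\mathrm P(|v_l'e|\le\kappa\text{ for all }l\in J,\ \Omega)\le C(\sqrt n\,\kappa)^a\,\mathbb I\{|v_{0l}'e|\le C/\sqrt n\text{ for all }l\in J\}. \tag{6}
$$
With a suitable choice of signs, the eigenvectors are smooth functions of $S$ near $\Sigma_0$. This accounts for the indicator. When the indicator is nonzero, some $k\notin J$ has $|v_{0k}'e|\ge1/(2\sqrt p)$.

Put $\Psi(S)=(v_l(S)'e)_{l\in J}$ and $E_l=v_{0l}v_{0k}'+v_{0k}v_{0l}'$ for $l\in J$. Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $\Sigma_0$. By first-order perturbation theory, the derivative of $\Psi$ at $\Sigma_0$ in the direction $E_l$ has the single nonzero entry $v_{0k}'e/(\lambda_l-\lambda_k)$, in position $l$. For large $n$, therefore, $\Psi$ is uniformly bi-Lipschitz on each slice of the ball $\{|S-\Sigma_0|\le2M/\sqrt n\}$ parallel to the span of the $E_l$.

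By Fubini's theorem, the part of this ball where $|\Psi|\le C\kappa$ has volume $O(n^{-(d-a)/2}\kappa^a)$. Tile the space by cubes of side $\delta$. Since $\delta=O(\kappa)$, that part contains every cube in which $S$ can lie on the event in (6). Applying (5) to these cubes proves (6).

*Step 3: summation.* For $r=h,2h,4h,\dots$ with $r\le4\rho$, let $M_r$ count the grid vectors with $r/2<|w|\le r$ and $|v_{0l}'w|\le Cr/\sqrt n$ for all $l\in J$. By (6),
$$
\mathrm E(N_J\mathbb I_\Omega)\le1+C\sum_r(\sqrt n\,\eta/r)^aM_r .
$$
In case (ii), averaging over $V_0$ gives $\mathrm EM_r\le C(r/h)^pn^{-a/2}$. The sum then has expectation at most $C\eta^ah^{-p}\sum_rr^{p-a}\le C\eta^a/h^p$.

In case (i), a volume comparison gives $M_r\le C(r/h)^{p-a}\{1+r/(\sqrt n\,h)\}^a$. The sum is therefore at most
$$
C\eta^a/h^p+C\sum_r(r/h)^{p-a}(\sqrt n\,\eta/r)^a .
$$
The last sum has $O(\log n)$ terms, which are monotone in $r$. The first term is $(\sqrt n\,\varepsilon)^a$, and the last is of order $(\sqrt n\,h)^a\eta^a/h^p$. If $p\ge3$, then $\sqrt n\,\varepsilon=O(n^{-1/6})$. If $p=2$, all the terms are equal. Since $\sqrt n\,h\log n\to0$, the sum is $O(1+\eta^a/h^p)$ in either event. Markov's inequality completes the proof. $\square$

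*Proof of Theorem 2(a).* The net, the set of tuples and the set of grid points in (2) all have polynomial size, so the running time is polynomial. Put $\beta=\alpha/\{p+(p+1)^2\}$, and choose $\rho$ such that $\mathrm P(|x_1|>\rho)\le\beta/(4p)$. Let $V^*\in\mathcal N$ be nearest to $V$. Every $w$ counted in (2) for $V^*$ is also counted by $N_J$. By Lemma 2 we can choose $\Gamma$ such that $V^*$ is regular with probability at least $1-\alpha/2$ for large $n$.

Let $O$ be regular, let $L\ge1$, and let $c_l$, $l\in J$, be real numbers. Splitting intervals into pieces of length at most $\eta$ and taking differences of points, we obtain from (2) that
$$
\#\{z\in h\mathbb Z^p:\ |z|\le\rho,\ |o_l'z-c_l|\le L\eta\text{ for }l\in J\}\le CL^{|J|}(1+\eta^{|J|}/h^p). \tag{7}
$$
Each grid point has probability at most $Ch^p$, so also
$$
\mathrm P(|x_1|\le\rho,\ |o_l'x_1-c_l|\le L\eta\text{ for }l\in J)\le CL^{|J|}(h^p+\eta^{|J|}). \tag{8}
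$$

*Step 1: tame rows.* Form the bipartite multigraph that joins row $i$ to the records with indices $\pi_1(i),\dots,\pi_p(i)$. Call a row *acyclic* if it lies on no cycle of length at most $2p$, where a double edge counts as a cycle. The expected number of cycles of length $2j$ is at most $(np)^{2j}(n-2j)^{-2j}=O(1)$. Call a row *tame* if it is acyclic and all its records have norm at most $\rho$. With probability tending to one, at most $\beta n$ rows are not tame.

For $U=(u_1\mid\dots\mid u_p)\in\mathcal N$, put $y_i^U=\sum_ku_ku_k'x_{\pi_k(i)}$. For a tame row, (1) gives
$$
|\tilde y_i-y_i^{V^*}|\le\sqrt p\,\eta+p\eta\le2p\eta. \tag{9}
$$

*Step 2: wrong hits are rare.* Condition on the permutations, and fix two regular matrices $U,O\in\mathcal N$. Since $|\det(O'U)|=1$, we can relabel the pairs $(u_k,\pi_k)$ so that $|o_l'u_l|\ge1/p!$ for all $l$. When $O=U$, we keep the original labels.

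Consider a tuple $t=(i_1,\dots,i_p)$ of distinct acyclic rows. These rows and their records span a forest. Call the record with index $\pi_l(i_l)$ the *lead record* of position $l$. Call a pair $(t,z)$ *correct* if all positions have the same lead index $j$ and $z=x_j$. Let $\mathcal E_t$ be the event that all records in the rows of $t$ have norm at most $\rho$ and that some $z\in h\mathbb Z^p$ with $|z|\le\rho$, for which $(t,z)$ is not correct, satisfies
$$
|o_l'(y_{i_l}^U-z)|\le4p\eta\qquad\text{for all }l. \tag{10}
$$
We claim that, uniformly in $U$, $O$ and the permutations,
$$
\sum_t\mathrm P(\mathcal E_t)=o(n). \tag{11}
$$
Partition the positions into blocks $J_1,\dots,J_b$ according to their lead indices. A tuple is determined by its lead indices, so at most $n^b$ tuples have a given partition.

Suppose first that $b\ge2$. Draw an arrow from one block to another if the lead record of the first occurs in a row of the second. A directed cycle would give a cycle in the forest. We may therefore order the blocks so that no lead record occurs in a row of an earlier block.

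Condition on all records other than the lead records of $J_2,\dots,J_b$. By (7) for $O$, the inequalities (10) with $l\in J_1$ leave at most $C(1+\eta^{|J_1|}/h^p)$ candidates $z$. Fix one, and reveal the remaining lead records in order. For $l\in J_g$, the quantity $o_l'y_{i_l}^U$ equals $(o_l'u_l)u_l'x$ plus terms already revealed, where $x$ is the lead record of $J_g$. By (8) for $U$, the inequalities of this block hold, together with $|x|\le\rho$, with conditional probability at most $C(h^p+\eta^{|J_g|})$. The partition thus contributes to (11) at most
$$
Cn^bh^{-p}\prod_{g=1}^b(h^p+\eta^{|J_g|}).
$$
Expand the product. The term containing only powers of $\eta$ is at most $Cn^p\varepsilon^p=o(n)$. Every other term is at most $Cn$ times a product of $b-1\ge1$ factors, each bounded by $nh^p$ or $n\eta$. These terms are also $o(n)$.

Suppose next that $b=1$, with lead record $x_j$, and put $\theta=\max_{k\ne l}|o_l'u_k|$. On $\mathcal E_t$,
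$$
|o_l'(z-x_j)|\le2p\rho\theta+4p\eta\qquad\text{for all }l .
$$
Since $z\ne x_j$ and $\eta=o(h)$, the event is empty unless $\theta\ge ch$. Let $(l,k)$ attain $\theta$. The record $x$ with index $\pi_k(i_l)$ occurs nowhere else in the rows of $t$, since otherwise the forest would contain a cycle.

Condition on all other records. The inequalities (10) for the positions other than $l$ confine $z$ to a tube of width $O(\eta)$ in the direction $o_l$. The last display confines it to a piece of this tube of length $O(\theta)$. Grid points are $h$-separated, so there are at most $C\theta/h$ candidates $z$. For each one, inequality $l$ confines $u_k'x$ to an interval of length $8p\eta/\theta$. By (8),
$$
\mathrm P(\mathcal E_t)\le C\,\frac{\theta}{h}\cdot\frac{h^p+\eta}{\theta}=C(h^{p-1}+\varepsilon)=o(1).
$$
There are at most $n$ tuples with $b=1$, and (11) follows.

*Step 3: a bound for all bases at once.* In a family of disjoint tuples, each row is used at most $p$ times. Each tuple therefore shares a record with at most $p^4$ tuples of the family, itself included. So if $\mathcal E_t$ occurs for at least $\beta n$ disjoint tuples, it occurs for $r=\lceil\beta n/p^4\rceil$ tuples with no records in common. The events of such tuples are independent. By (11), the probability of this is at most
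$$
\frac1{r!}\Big\{\sum_t\mathrm P(\mathcal E_t)\Big\}^r\le e^{-n}
$$
for large $n$. A union bound over the polynomially many pairs $(U,O)$ excludes it for all regular pairs simultaneously. In particular, it is excluded for the data-dependent choice $U=V^*$ whenever $V^*$ is regular.

By (9), a hit for $O$ whose rows are tame satisfies (10) with $U=V^*$. At most $p\beta n$ members of $\mathcal F(O)$ use a row that is not tame. Hence, with probability at least $1-\alpha$ for large $n$, the matrix $V^*$ is regular and every family $\mathcal F(O)$ has at most $(p+1)\beta n$ members that are not correct.

*Step 4: the largest family is nearly complete.* The tuples $t(j)=(\pi_1^{-1}(j),\dots,\pi_p^{-1}(j))$, $j=1,\dots,n$, are pairwise disjoint. All but at most $p\beta n$ of them consist of tame rows, which are necessarily distinct. For these, (9) shows that $(t(j),x_j)$ is a hit for $V^*$.

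By maximality, each such tuple agrees in some position with a member of $\mathcal F(V^*)$. A correct member agrees in this sense with one $t(j)$, and any member with at most $p$ of them. Thus
$$
|\mathcal F(V^*)|\ge n-p\beta n-p(p+1)\beta n .
$$
The selected family is at least this large and has at most $n$ members. At least $n-\{p+(p+1)^2\}\beta n=(1-\alpha)n$ of its members are correct, and these have distinct lead indices. $\square$

### A.3 Protection

*Proof of Theorem 3.* We condition on the randomness of the attack. We may also assume that $\max_i|x_i|\le n^2$, since this fails with probability $O(1/n)$. We intersect with this event when counting possible releases, but we do not condition on it.

Parts (a) and (b) use the following description of the release, with a resolution $\omega\le1$ satisfying $\log(1/\omega)=o(n)$. Take a net of $e^{o(n)}$ orthogonal matrices that approximates every orthogonal matrix to within $\omega/n^2$. Fix a member $U=(u_1\mid\dots\mid u_p)$ and a set $I$ of record indices. Let $\mathcal D_k$ be the sorted list of the integers $\lfloor u_k'x_j/\omega\rfloor$, $j\in I$. Let $\tau_k$ be the permutation that puts the indices in $I$ into this order, breaking ties by index, and fixes all other indices.

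The permutations $\sigma_k=\tau_k^{-1}\pi_k$ are uniform and jointly independent of $X$. Condition on them and on the records outside $I$. The records in $I$ are then still i.i.d. from $F_n$. The lists $\mathcal D_1,\dots,\mathcal D_p$ determine every $u_k'x_{\pi_k(i)}$ to within $\omega$. If $\|U-V\|\le\omega/n^2$, then by (1) they determine every entry of $Y$ to within $C\omega$.

(a) Fix $\delta\in(0,1)$ and put $m=\lceil\delta n/2\rceil$. Choose $\rho$ such that $\mathrm P(|x_1|>\rho)\le\delta/4$ for all $n$. With probability tending to one, fewer than $\delta n/2$ records have norm above $\rho$. In that case, $\mathrm{TPR}\ge\delta$ implies that some set $I$ of $m$ indices has all its records in $A$ and of norm at most $\rho$.

Fix $I$ and $U$, take $\omega=\eta$, and condition as above. Each list has entries in a set of $N\le2\rho/\eta+2$ integers. It therefore has at most $\binom{N+m}{m}\le\{e(1+N/m)\}^m$ possible values. Given the lists, the rounded release has at most $C^n$ possible values. Each possible release defines a fixed set $A$, which contains all $m$ records with probability at most $q_n^m$. A union bound over $I$, $U$ and the possible releases gives
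$$
\mathrm P(\mathrm{TPR}\ge\delta)\le o(1)+2^ne^{o(n)}C^n\{e^p(1+N/m)^pq_n\}^m .
$$
Since $1+N/m\le C/\min(1,n\eta)$, the expression in braces tends to zero. As $m\ge\delta n/2$, so does the whole bound.

(b) Take $I=\{1,\dots,n\}$ and $\omega=\sqrt{\eta/n}$, so that $n\omega\to\infty$ and $\omega/\eta\to0$. With probability at least $1-C/M$ we have $\sum_i|x_i|\le Mn$. The absolute values in each list then sum to at most $B=Mn/\omega+n=o(n^2)$. A list is determined by two integer partitions, formed by its positive and its negative entries. An integer $B$ has at most $e^{C\sqrt B}$ partitions, so the lists have $e^{o(n)}$ possible values.

Because $\zeta$ is uniform and independent of $Y$, the expected number of entries of $Y$ within $C\omega$ of a rounding boundary is $O(n\omega/\eta)$. With probability tending to one, this number is at most $n\sqrt{\omega/\eta}=o(n)$. The release is then obtained by rounding the approximation determined by the lists and changing $o(n)$ entries by $\pm\eta$. Given $U$, $\zeta$ and the $\sigma_k$, it therefore lies in a fixed collection of $e^{o(n)}$ matrices.

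For each fixed set $A$, Hoeffding's inequality gives $\mathrm P(|\mathrm{TPR}-\mathrm{FPR}|>\delta)\le2e^{-2n\delta^2}$. A union bound over the collection and over $U$ yields
$$
\limsup_n\mathrm P(|\mathrm{TPR}-\mathrm{FPR}|>\delta)\le C/M .
$$
Now let $M\to\infty$.

(c) In $\mathcal O$-SA, the rotated left singular vectors are independent, uniform on the unit sphere, and independent of $X$. Given them, the release is a function of $\sum_ix_i$ and $X'X$. This pair has $(n/h)^{O(1)}=e^{o(n)}$ possible values. Hoeffding's inequality and a union bound finish the proof as in (b). $\square$

*Proof of Theorem 2(b).* In case (ii), condition on $V_0$. A list of $O(n)$ points has $\mathrm{FPR}\le Cnh^p$. We have $nh^p\to0$ and $nh^p/(n\eta)^p=(\eta^*/\eta)^p\to0$. Theorem 3(a) therefore applies. $\square$

*Proof of Corollary 1.* Part (a) is Theorem 3(b).

For (b), use case (ii) of Assumption 2 with $h=n^{-1/p}\max(\sqrt{n\eta},1/\log n)$. Then $nh^p\to0$ and $\eta/\eta^*\le\sqrt{n\eta}\to0$. The list returned in Theorem 2(a) has $\mathrm{FPR}\le Cnh^p\to0$. By averaging, for each large $n$ some fixed value of $V_0$ gives it success probability at least $1-\alpha$.

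For (c), rounding moves each row by $O(\eta)$, and (1) gives $n^{-1}\sum_i|y_i|\le p\,n^{-1}\sum_i|x_i|=O_P(1)$. The mean and covariance matrix therefore change by $O_P(\eta)$. $\square$

## References

1. Bai, Z., Hsing, T.: The broken sample problem. Probability Theory and Related Fields 131, 528–552 (2005)
2. Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., Roth, A.: Generalization in adaptive data analysis and holdout reuse. In: Advances in Neural Information Processing Systems 28 (2015)
3. Esseen, C.G.: On the Kolmogorov–Rogozin inequality for the concentration function. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 5, 210–216 (1966)
4. Gallagher, P.X.: The large sieve and probabilistic Galois theory. In: Proceedings of Symposia in Pure Mathematics 24, pp. 91–101 (1973)
5. Giannella, C., Liu, K., Kargupta, H.: Breaching Euclidean distance-preserving data perturbation using few known inputs. arXiv:0911.2942 (2009)
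6. Håstad, J., Just, B., Lagarias, J.C., Schnorr, C.P.: Polynomial time algorithms for finding integer relations among real numbers. SIAM Journal on Computing 18, 859–881 (1989)
7. Hsu, D., Shi, K., Sun, X.: Linear regression without correspondence. In: Advances in Neural Information Processing Systems 30 (2017)
8. Jiao, S., Wu, Y., Xu, J.: The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619 (2025)
9. Kannan, R., Lenstra, A.K., Lovász, L.: Polynomial factorization and nonrandomness of bits of algebraic and some transcendental numbers. Mathematics of Computation 50, 235–250 (1988)
10. Lasko, T.A., Vinterbo, S.A.: Spectral anonymization of data. IEEE Transactions on Knowledge and Data Engineering 22, 437–446 (2010)
11. Lenstra, A.K., Lenstra, H.W., Lovász, L.: Factoring polynomials with rational coefficients. Mathematische Annalen 261, 515–534 (1982)
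12. Mironov, I.: On significance of the least significant bits for differential privacy. In: ACM Conference on Computer and Communications Security, pp. 650–661 (2012)
13. Nguyen, P., Stern, J.: The hardness of the hidden subset sum problem and its cryptographic implications. In: CRYPTO 1999, pp. 31–46 (1999)
14. Notarnicola, L., Wiese, G.: The hidden lattice problem. arXiv:2111.05436 (2021)
15. Perkonoja, K., Virta, J.: Asymptotic utility of spectral anonymization. In: Privacy in Statistical Databases, LNCS 14915, pp. 51–66 (2024). arXiv:2405.20779
16. Tao, T., Vu, V.: Additive Combinatorics. Cambridge University Press (2006)
17. Villani, L., Yang, D.: Planted matchings in random hypergraphs. arXiv:2612.05323 (2026)
18. Zari, O., Parra-Arnau, J., Ünsal, A., Strufe, T., Önen, M.: Membership inference attack against principal component analysis. In: Privacy in Statistical Databases, pp. 269–282 (2022)
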